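# Near-Optimal Partitioning of Path Inspection Among Many UAVs in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** An unmanned ground vehicle (UGV) must reach a goal in a known road network in which at most $k\ge1$ edges are blocked at unknown points. It is assisted by $m$ unmanned aerial vehicles (UAVs), each $\alpha\ge1$ times as fast as the UGV. Roads are arbitrary polygonal curves in the plane. The robots start together and communicate instantly, a UAV may inspect any part of an edge, and all transit and deadheading time is charged. We give a randomized strategy whose competitive ratio against an oblivious adversary is

$$1+O\!\left(\frac{k}{\alpha m}+\frac{\log^6(2m)\log(2\alpha)}{\alpha}\right),$$

and we prove a lower bound of $1+\Omega(k/(\alpha m))$. The optimal randomized ratio is therefore $1+\Theta(k/(\alpha m))$ whenever $k\ge m\log^6(2m)\log(2\alpha)$. A deterministic strategy loses only a factor $\log(2m)$ in the term containing $k$. In contrast, for $k\ge2$, every deterministic strategy that inspects only successive shortest paths has ratio $1+\Omega(k/(\alpha\sqrt m))$.

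## I. Introduction

After a flood or an earthquake, a relief vehicle may have an accurate map and still not know which roads are usable. Aerial scouts can find out for it. The value of a large fleet of scouts is less clear, because each discovery changes which roads are worth inspecting, and the fleet needs time to reach them.

The underlying model is the Canadian Traveller Problem (CTP) [3]. Nguyen and Akella [1] added one UAV and let a blockage be discovered only at its damage point. On $k+1$ disjoint paths, with transit and deadheading neglected, they obtained the ratio $1+2k/(1+\alpha)$. For general graphs they showed how best to divide one candidate shortest path between the two robots. They left open how larger teams should divide the work.

Two natural divisions each have a defect. If the UAVs inspect different paths, one shared blockage can make all of their flights useless. If they divide a single path, the next candidate may lie far from all of them. We show that both losses can be avoided on every road network.

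The following results hold in the model of Section III, which assumes free flight in the plane, a common start, instant communication, and inspection of parts of edges.

1. **Linear speed-up on general graphs.** A randomized strategy delays the UGV, in expectation, by $O(k/m+\log^6(2m)\log(2\alpha))$ times the time needed to fly the optimal route (Theorem 9). The bound does not depend on the size of the network, and the strategy does not know $k$. The term $k/m$ is optimal up to a constant (Theorem 1).
2. **A deterministic strategy.** The same bound holds without randomization when $k/m$ is replaced by $k\log(2m)/m$. In particular, $k$ UAVs give a ratio polylogarithmic in $k$, even if they are no faster than the UGV.
3. **A barrier for candidate-path partitioning.** A deterministic strategy that inspects only successive shortest paths gains at most a factor of order $\sqrt m$ from the fleet, however it divides those paths and wherever it keeps idle UAVs (Theorem 2).

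Our strategies replace the candidate path by a distribution over nearly shortest paths that is spread out at every spatial scale. The fleet is placed in proportion to this distribution. An entropy argument shows that, whatever blockages are found, the total time spent relocating is only polylogarithmic in units of one flight along the route. The constants are large, so the results are asymptotic.

Section II reviews earlier work, and Section III defines the problem. Section IV proves the lower bounds. Section V places the fleet, and Sections VI and VII schedule its inspections. Section VIII assembles the algorithm, and Section IX concludes.

## II. Related Work

### A. Canadian Traveller Problem

The CTP is due to Papadimitriou and Yannakakis [3], and its version with at most $k$ blockages to Bar-Noy and Schieber [4]. Westphal [5] proved that the optimal deterministic ratio for one traveller is $2k+1$, and that randomized strategies cannot beat $k+1$. Theorem 1 adapts his disjoint-path construction. Better ratios are known on special graphs, such as unit-weight grids [6].

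Zhang, Xu and Qin [7] and Shiri and Salman [8], [9] studied several communicating ground travellers. This work gives lower bounds, and optimal strategies when the routes are edge-disjoint.

### B. UGV–UAV Cooperation

The closest work is [1]. Its companion [2] assigns several UAVs to several shortest paths and evaluates this rule experimentally. Remote sensing [10] and UAV assistance [11] have been studied in stochastic models, and Noori et al. [12] give a heuristic for route validation by one scout. We know of no earlier guarantee on general road networks in which the coefficient of $k$ decreases with the number of UAVs.

### C. Collective Exploration and Entropy Methods

Multiscale entropy was developed for the $k$-server problem [15] and has been applied to layered graph traversal [16]. Cosson and Massoulié [13], [14] pay for the movement of a robot team with the increase in the minimum of a convex potential. They obtain linear speed-up, with overhead $O(\log^2m)$ times the depth, for exploring an unknown tree. We borrow both ideas.

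Our problem differs in two ways. The network is an arbitrary graph, most of which must remain uninspected. Also, a relocation costs the largest distance flown by any UAV, since the others may have to wait for it.

The counting argument in Lemma 6 is a variant of the standard size bound for compressed quadtrees [17].

## III. Problem Formulation

### A. Graph Model

The road network is a finite undirected graph $G=(V,E,w)$ with start $s$ and goal $g\ne s$. Parallel edges are allowed. Each edge $e$ is drawn in the plane as a polygonal curve of length $w(e)>0$. Edges may cross without forming a junction, so $G$ need not be planar. The robots know this map.

### B. UGV and UAV Motion

All robots start at $s$ and may wait at any time. The UGV drives along edges at speed $v_G$. Each of the $m\ge1$ UAVs has speed $v_A=\alpha v_G$, where $\alpha\ge1$.

A UAV performs a sequence of straight *deadheading* flights and *inspection* flights, finitely many in any bounded time. An inspection flight follows any part of one edge, possibly a single point.

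### C. Edge Status and Inspection

At most $k$ edges are *blocked*, each at one interior damage point. The other edges are *open*. A UAV can pass a damage point, but the UGV cannot. A blockage is discovered when a robot driving on or inspecting its edge reaches the damage point. All robots learn of it immediately.

An edge is *live* if it has not been discovered to be blocked. A *path* means a simple $s$–$g$ path. It is live, or open, if all its edges are. We assume that an open path exists, and write $L^*$ for the length of a shortest one.

### D. Competitive Ratio

Let $T$ be the time at which the UGV reaches $g$. The competitive ratio of a strategy is

$$\rho=\sup\frac{\mathbb E[T]}{L^*/v_G}.$$

The supremum is over all maps and all sets of at most $k$ blockages, fixed before the strategy makes its random choices. All implied constants are absolute, and $\log$ has base 2.

### E. Probes and Subproblems

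A *probe* receives numbers $0<\delta\le a$ such that every live path has length at least $a$. It begins and ends with all UAVs at $s$, and has one of two outcomes:

- **Success:** it finds and fully inspects an open path of length at most $a+\delta$.
- **Failure:** every live path is now longer than $a+\delta/8$.

We divide the design of a probe into two subproblems.

1. **Placement (Subproblem 1).** Maintain a distribution over short live paths, and keep enough UAVs near it with little relocation.
2. **Inspection (Subproblem 2).** Use these UAVs to discover blockages at a high rate until the probe ends.

## IV. Lower Bounds: Worst-Case Analysis

### A. Disjoint Paths

**Theorem 1.** *For $k\ge1$, every randomized strategy has*
$$\rho\ge1+\frac{k+1}{512\,\alpha m}.$$

*Proof.* Join $s$ and $g$ by $k+1$ edges of length $L$. Put an independent uniform damage point on each. Then remove the damage from one uniformly chosen edge $e^*$. By averaging, it suffices to bound $\mathbb E[T]$ for a deterministic strategy on this random instance.

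Consider an auxiliary run in which no damage is removed, and the robots stop if they find all of it. Let $\tau=(k+1)L/(128mv_A)$. By time $\tau$ the team inspects total length at most $2mv_A\tau=(k+1)L/64$. So at most $(k+1)/8$ edges have more than $L/8$ of their length inspected.

Fix one edge and the damage points of the others. The run does not depend on this edge's damage point until that point is found. It is therefore found within the first $L/8$ of inspected length with probability at most $1/8$. Hence the expected number of blockages found by time $\tau$ is at most $(k+1)/4$.

The edge $e^*$ is independent of the auxiliary run. With probability at least $1-\frac14-\frac1{k+1}\ge\frac14$, its damage point has not been found by time $\tau$, and the UGV is not inside $e^*$ at that time. The real run then agrees with the auxiliary run up to time $\tau$, and the UGV must still drive all of $e^*$. Thus $\mathbb E[T]\ge L/v_G+\tau/4$. ∎

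### B. Single-Path Strategies

The *candidate path* is a shortest live route to $g$, either from $s$ or from the last vertex visited by the UGV. A *single-path strategy* drives on or inspects only edges of the current and earlier candidate paths. Its deadheading is unrestricted. This class contains the partition strategy of [1], and every rule for dividing the same candidates among more UAVs.

**Theorem 2.** *Every deterministic single-path strategy has*
$$\rho\ge1+\frac{\lfloor k/2\rfloor}{10\,\alpha\lceil\sqrt{m+2}\,\rceil}.$$

*Proof.* Let $q=\lceil\sqrt{m+2}\,\rceil$ and $M=q^2$. Choose grid points $p_0,\dots,p_{M-1}$ with spacing $1/q$ in the unit square. Wherever the $m+1$ robots are, some $p_i$ is at distance at least $1/(2q)$ from all of them.

Put $s$ and $g$ at corners of the square. The network consists of a very small tree rooted at $s$, together with *long edges* from tree vertices to $g$. It is built recursively. A gadget of depth 0 is a root with one long edge. A gadget of depth $h\ge1$ consists of:

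- a spine $u_0,u_1,\dots,u_M$ of tree edges, with root $u_0$;
- a long edge at $u_M$, called the decoy;
- for each $i<M$, a long edge $e_i$ from $u_i$ through $p_i$, and a gadget of depth $h-1$ rooted at $u_i$.

Order the long edges of a gadget as follows. The decoy comes first. Then, for $i=M-1,\dots,0$, comes $e_i$ followed by the long edges of the $i$th subgadget in their own order.

Root a gadget of depth $h=\lfloor k/2\rfloor$ at $s$. Give its long edges strictly increasing lengths in $[5,5+\epsilon]$. Make the total length of the tree smaller than $\epsilon$ and than every gap between these lengths. The candidate path then always uses the first live long edge that is reachable in the live tree.

When the decoy of a gadget becomes the candidate, no edge of that gadget has been inspected. At that moment the adversary chooses a point $p_i$ at distance at least $1/(2q)$ from all robots. It blocks the spine edge $(u_i,u_{i+1})$, and it blocks $e_i$ at $p_i$. The next candidate uses $e_i$. The candidate enters the $i$th subgadget only after a robot reaches $p_i$, which takes time at least $1/(2qv_A)$.

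This happens $h$ times and uses $2h\le k$ blockages. Since the strategy is deterministic, these blockages can be fixed in advance. At the end, the UGV has not entered any open long edge, because each decoy lies behind a blocked spine edge. So $T\ge h/(2qv_A)+5/v_G$, while $L^*\le5+2\epsilon$. Let $\epsilon\to0$. ∎

## V. Placement of the Fleet (Subproblem 1)

### A. Setup

Fix a probe $(a,\delta)$. Let $K\ge16$ be the absolute constant of Lemma 6. Let $J$ be the largest integer with $K2^J\le m$, and put $n=2^J$.

If $J<11$, then $m$ is bounded by a constant. In this case one UAV repeatedly inspects a shortest live path and returns to $s$. It stops when that path is open or the shortest live length exceeds $a+\delta$. If it discovers $\kappa$ blockages, this takes time $O((\kappa+1)a/v_A)$, which satisfies the probe bounds proved below. From now on we assume $J\ge11$.

Choose units so that $a=n/8$ and $v_A=1$. One new time unit equals $8a/(nv_A)=O(a/(mv_A))$ in the original units.

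Let $Q$ be the half-open square of side $n$ centered at $s$. It contains every path of length at most $2a$. Subdivide $Q$ as a quadtree. A *cell of level $j$* is one of the resulting half-open squares of side $2^j$, for $0\le j\le J$. Let $C^+$ be the union of a cell $C$ and its at most eight neighbors of the same level.

If a path $P\subset Q$ of length at least $a$ meets a level-$j$ cell $C$, then

$$\operatorname{len}(P\cap C^+)\ge2^j/8. \tag{1}$$

Indeed, $P$ has a subcurve of length $2^j/8\le a$ through a point of $C$, and this subcurve stays in $C^+$.

### B. The Potential

Consider nonnegative unit $s$–$g$ flows $f$ on the two orientations of the live edges. Write $f(e)$ for the total flow on $e$. Call $f$ *feasible* if

$$\sum_e w(e)f(e)\le a+\delta/8.$$

The feasible flows form a polytope that shrinks as blockages are discovered. If it is empty, the probe ends in failure.

For $A\subseteq Q$ with area $|A|$, define

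$$\mu_f(A)=\sum_e f(e)\operatorname{len}(e\cap A),$$

$$x_f(A)=\mu_f(A)+\frac{|A|}{n}+\frac1{J+1}\sum_C\mu_f(C^+)\frac{|A\cap C|}{|C|}.$$

Here $C$ ranges over the cells of all levels. The last term gives weight to cells that the flow only grazes.

The measure $x_f$ is affine and nondecreasing in $f$. Since $\mu_f(Q)\le n/4$, we have

$$x_f(Q)\le4n,\qquad x_f(C)\ge\max\left\{\frac1n,\ \mu_f(C),\ \frac{\mu_f(C^+)}{2J}\right\}. \tag{2}$$

The potential is

$$\Phi(f)=\sum_C x_f(C)\ln\bigl(n\,x_f(C)\bigr).$$

It is convex. By (2), it is nondecreasing in $f$, and

$$0\le\Phi(f)\le4n(J+1)\ln(4n^2)=O(nJ^2). \tag{3}$$

### C. Updates and Stations

Put $\eta=2^{-16}J^{-3}$. We store flows $f_1,\dots,f_J$, called *snapshots*, and write $x_j=x_{f_j}$. An *update* performs three operations.

1. **Compute a flow.** Find a feasible $f$ whose potential is within $\eta$ of the minimum. Cancel its directed cycles. This preserves feasibility and does not increase $\Phi$.
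2. **Refresh snapshots.** Replace $f_j$ by $f$ for every $j$ with $\Phi(f)-\Phi(f_j)>2^j\eta$. At the first update, set all snapshots to $f$.
3. **Place stations.** Assign the interval $[0,16n)$ to $Q$. Recursively divide the interval of each level-$j$ cell among its four children $C'$, in a fixed order, into half-open intervals with lengths proportional to $x_j(C')$. For $i=0,\dots,16n-1$, put *station* $i$ at the center of the level-0 cell whose interval contains $i$.

Let $\nu(C)$ be the length of the interval of $C$, and let $z(C)$ be the number of stations in $C$. These stations have consecutive indices, and $\nu(C)\le z(C)+1$.

An update is a *level-$j$ move* if $j$ is the largest index of a replaced snapshot. The first update counts as a level-$J$ move. If no snapshot is replaced, the stations do not move.

**Lemma 3.** *In a level-$j$ move, no station leaves its level-$j$ cell. For every sequence of discoveries, the sum of $2^j$ over all moves of the probe is $O(nJ^6)$.*

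*Proof.* The intervals of level-$j$ cells depend only on $f_{j+1},\dots,f_J$. This proves the first claim.

Each replacement of $f_j$ raises $\Phi(f_j)$ by more than $2^j\eta$. By (3), the moves of any one level contribute $O(nJ^2/\eta)=O(nJ^5)$. There are $J$ levels. ∎

### D. The Stations Cover a Path Distribution

For a distribution $\pi$ on paths, let $\pi(e)$ be the probability of using $e$, and let $\pi[C]$ be the probability of meeting $C$. Let $\mu_\pi(C)$ be the expected length inside $C$.

**Lemma 4.** *After each update that finds a feasible flow, one can compute a distribution $\pi$ on live paths of length at most $a+\delta/2$ such that the flow of $\pi$ is acyclic and*

$$\mu_\pi(C)\le z(C)+1\qquad\text{for every cell }C. \tag{4}$$

*Proof.* Let $f$ be the current flow and $x=x_f$. We first show that, for each $j$,

$$\sum_C\frac{(x(C)-x_j(C))^2}{\max\{x(C),x_j(C)\}}\le8\cdot2^j\eta. \tag{5}$$

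The second derivative of $t\ln(nt)$ is $1/t$. Hence the left side of (5) is at most

$$8\left[\frac{\Phi(f)+\Phi(f_j)}2-\Phi\!\left(\frac{f+f_j}2\right)\right].$$

The flow $(f+f_j)/2$ was feasible when $f_j$ was computed, so its potential is at least $\Phi(f_j)-\eta$. Also, $\Phi(f)-\Phi(f_j)\le2^j\eta$ after the update. The expression is thus at most $4\cdot2^j\eta+8\eta$. Since $j\ge1$, this gives (5).

Decompose $f$ into paths, and draw $P$ according to their weights. Call $P$ *short* if its length is at most $a+\delta/2$. The excess of its length over $a$ is nonnegative and has mean at most $\delta/8$. So $P$ is short with probability at least $3/4$. By (1) and (2), every cell $C$ of level $j$ or $j-1$ satisfies

$$\Pr[P\text{ is short and meets }C]\le32J\,2^{-j}x(C). \tag{6}$$

Define the relative error

$$\epsilon_j(C)=\frac{|x(C)-x_j(C)|}{\max\{x(C),x_j(C)\}}.$$

For short $P$, let $\epsilon_j(P)$ be the maximum of $\epsilon_j(C)$ over the cells of levels $j$ and $j-1$ that $P$ meets. For other $P$, put $\epsilon_j(P)=0$. By (5) and (6),

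$$\mathbb E[\epsilon_j(P)^2]\le32J\,2^{-j}\sum_C x(C)\epsilon_j(C)^2\le256J\eta=\frac1{(16J)^2}.$$

Therefore $\mathbb E\sum_j\epsilon_j(P)\le1/16$. Call $P$ *good* if it is short and $\sum_j\epsilon_j(P)\le1/4$. By Markov's inequality, $P$ is good with probability at least $1/2$. Let $\pi$ be the distribution of $P$ conditioned on being good. Its flow is at most $2f$, and is therefore acyclic.

Suppose a good path $P$ meets a level-0 cell $C_0$, whose ancestors are $C_1,\dots,C_J=Q$. Both $x_j(C)/x(C)$ and its reciprocal are at least $1-\epsilon_j(C)$. Hence

$$\begin{aligned}
\nu(C_0)&=16n\prod_{j=1}^J\frac{x_j(C_{j-1})}{x_j(C_j)}
\ \ge\ 16n\,\frac{x(C_0)}{x(Q)}\prod_{j=1}^J\bigl(1-\epsilon_j(P)\bigr)^2\\
&\ge\ 16n\cdot\frac{\mu_f(C_0)}{4n}\cdot\frac12\ \ge\ \mu_\pi(C_0).
\end{aligned}$$

Every other level-0 cell has $\mu_\pi(C_0)=0$. Summing over the level-0 cells of $C$ gives $\mu_\pi(C)\le\nu(C)\le z(C)+1$. ∎

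## VI. Randomized Inspection (Subproblem 2)

An edge that is used by many paths of $\pi$ must be inspected quickly, while a rarely used edge can wait. We therefore divide $Q$ into districts that are small where traffic is high. Each district works on its own time scale.

### A. Districts and Crews

The *block* of a cell is the $11\times11$ array of grid squares of the same size centered on it. A cell of level at least 1 is *crowded* if its block contains $s$, or if at least five squares of its block hold stations.

Starting from $Q$, recursively split every crowded cell. The resulting cells are the *districts*. They partition $Q$, and each has a crowded parent. The point $s$ is a grid corner at every level below $J$, so it is not interior to any district.

**Lemma 5.** *Every level-$j$ district $C$ satisfies $\pi[C]\le40\cdot2^{-j}$.*

*Proof.* This is trivial for $j=0$. Otherwise $C$ is not crowded, so one of the five concentric rings of squares around $C$ holds no station. That ring contains at most 40 cells. By (4), its $\mu_\pi$-measure is at most 40. Since $s$ is outside the block, every path that meets $C$ crosses the ring and has length at least $2^j$ inside it. ∎

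**Lemma 6.** *There is an absolute constant $K$ such that fewer than $Kn$ UAVs can be given posts in $Q$ with the following properties.*

1. *Every district $C$ has its own crew of $z(C)+1$ UAVs, posted at its center.*
2. *A level-$j$ move preserves the districts of level at least $j$ and their crews, and changes every post by a distance $O(2^j)$.*

*Proof.* Assign one UAV to each station, and put it in the crew of the district containing that station. It remains to supply one extra UAV to each district.

At each level, at most $4\cdot121$ cells have a parent whose block contains $s$. Post one UAV permanently at each such cell. It is the extra crew member whenever that cell is a district.

For the other districts we use reserves. Call a cell $C$ a *satellite* of a cell $B$ if its level is between 2 and 5 below that of $B$, and its distance from $B$ is at most 20 times the side of $B$. A cell has at most $K_1$ satellites, for an absolute constant $K_1$.

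Let $B_i$ be the smallest cell containing stations $i$ and $i+1$. Reserve $K_1$ UAVs for each index $i$. By a rule depending only on $B_i$, post one at the center of each satellite of $B_i$, and the rest at the center of $B_i$. The total number of UAVs is $O(n)$.

Consider a level-$\ell$ district $C$ without a permanent UAV. The block of its parent has side $22\cdot2^\ell$ and contains five level-$(\ell+1)$ cells that hold stations. This block meets at most four cells of level $\min\{\ell+5,J\}$. One such cell $A$ therefore contains two of the five.

The stations in $A$ have consecutive indices. So some pair $i,i+1$ lies in $A$ but in different level-$(\ell+1)$ cells. Then $B_i\subseteq A$ has level between $\ell+2$ and $\ell+5$. Its distance from $C$ is at most $\sqrt2\,(22+32)2^\ell<20\cdot2^{\ell+2}$. Thus $C$ is a satellite of $B_i$. Take the extra crew member of $C$ from the smallest index $i$ for which $C$ is a satellite of $B_i$.

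Now consider a level-$j$ move. By Lemma 3, each cell of level at least $j$ keeps its stations. Hence the districts of these levels are unchanged, as are their station UAVs. Every other station UAV stays in its level-$j$ cell.

A cell $B_i$ of level greater than $j$ is unchanged. Any other $B_i$ stays inside one level-$j$ cell, so its reserves move by $O(2^j)$. A district of level at least $j$ can be a satellite only of cells of the first kind, so it keeps its extra member. ∎

### B. Sorties

Suppose a path $P$ meets a level-$j$ district $C$. The parts of $P$ in $C$, together with the boundary of $C$, form a connected network of length at most $\operatorname{len}(P\cap C)+4\cdot2^j$. Traversing every piece twice gives a closed walk that inspects all of $P\cap C$.

Cut this walk into at most $2\operatorname{len}(P\cap C)/2^j+9$ pieces of length at most $2^j$. These are the *sorties* of $(P,C)$. A UAV can leave the center of $C$, fly one sortie, and return within time $3\cdot2^j$.

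Give each sortie of $(P,C)$ the weight $\pi(P)$. By (4) and Lemma 5, the total weight in $C$, over all paths, is at most

$$\frac{2\mu_\pi(C)+360}{2^j}\le\frac{400\,(z(C)+1)}{2^j}. \tag{7}$$

### C. The Schedule

The probe begins with an update, after which the UAVs fly to their posts. It then proceeds in *steps* of three time units, separated by pauses. UAVs with no task during a pause hover. Let $\pi_t$ be the distribution of Lemma 4 that is in force during step $t$.

**Pools and draws.** Each district keeps a pool of weighted sorties, initially empty. In step $t$ it adds the sorties of all paths, weighted by $\pi_t$.

A level-$j$ district $C$ works in cycles of $2^j$ steps. At the end of a cycle it makes a *draw*. Each crew member independently selects at most one sortie, choosing a sortie of weight $p$ with probability $p/(400(z(C)+1))$. These probabilities sum to at most 1, by (7). The pool is emptied, and the selected sorties are flown during the next cycle.

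**Updates.** Before each step, perform updates until no blockage has been discovered since the last one. Thus $\pi_t$ is supported on paths that are live at the start of step $t$.

When an update is a level-$j$ move, *close* all old districts of level below $j$. To close a district, its crew finishes the sorties already selected, makes one draw from the current pool, and flies the result. The UAVs then go to their new posts, and the districts of level below $j$ start fresh cycles. By Lemma 6, this pause lasts $O(2^j)$.

**Tests.** After every $n$ steps, pause for time $O(n)$. One additional UAV inspects a whole path drawn from the average of the last $n$ distributions $\pi_t$. If that path is open, the probe succeeds.

When the probe succeeds or fails, close all districts and return the UAVs to $s$. This takes time $O(n)$.

### D. Total Time

**Lemma 7.** *Let $\kappa$ be the number of blockages discovered during the randomized probe. In the original units, its expected duration is*

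$$O\!\left(\frac a{v_A}\left(\frac{\mathbb E[\kappa]}m+\log^6(2m)\right)\right).$$

*Proof.* Fix a blocked edge $e$ that is live when the probe begins. We claim that

$$\mathbb E\sum_t\pi_t(e)\le840\,\Pr[e\text{ is discovered during the probe}]. \tag{8}$$

Let $y$ be its damage point. If $y\notin Q$, the left side is zero. Otherwise, charge $\pi_t(e)$ to the next draw of the district that contains $y$ during step $t$. By Lemma 5, the total charge $u$ of any one draw is at most 40.

At a draw of charge $u$ in district $C$, the sorties that inspect $y$ on $e$ have total weight at least $u$. Call the draw a *hit* if one of them is selected. Conditional on the entire past, a hit has probability at least

$$1-\left(1-\frac{u}{400(z(C)+1)}\right)^{z(C)+1}\ge1-\exp(-u/400)\ge\frac u{800}.$$

Sum this inequality over the draws that are not preceded by a hit, and take expectations. The expected charge of these draws is at most $800\Pr[\text{a hit occurs}]$.

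After the first hit, $e$ is discovered by the end of that district's next cycle, or when the district is closed if that is earlier. At most 40 more charge accrues in the meantime, and afterwards $\pi_t(e)=0$. A hit always leads to discovery during the probe, so (8) follows.

Let $o_t$ be the probability that a path drawn from $\pi_t$ is open. Then $1-o_t\le\sum_{e\text{ blocked}}\pi_t(e)$, and (8) gives

$$\mathbb E\sum_t(1-o_t)\le840\,\mathbb E[\kappa].$$

A test succeeds with conditional probability $\frac1n\sum o_t$, where the sum is over its $n$ steps. At most one test succeeds. So the expected sum of $o_t$ over all tested steps is at most $n$. Fewer than $n$ steps remain untested.

The expected number of steps is therefore at most $2n+840\,\mathbb E[\kappa]$. Tests take $O(1)$ time per step. By Lemma 3, all other pauses take $O(nJ^6)$ in total. The expected duration is $O(\mathbb E[\kappa]+nJ^6)$, and converting units proves the lemma. ∎

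## VII. Deterministic Inspection (Subproblem 2)

The deterministic probe keeps one UAV at each station. It uses the following form of flow integrality [18]:

> Given a nonnegative circulation in a directed graph with arc lengths, each arc value can be rounded up or down so that the result is an integral circulation of no greater total length.

The same holds for an $s$–$g$ flow of integer value, by adding a return arc.

**Lemma 8.** *There is a deterministic probe whose duration in the original units, when it discovers $\kappa$ blockages, is*

$$O\!\left(\frac a{v_A}\left(\frac{\kappa\log(2m)}m+\log^6(2m)\right)\right).$$

*Proof.* Put $I=J-9$.

*Sweeps.* We first show that, for $0\le i\le I$, the fleet can inspect all edges with $\pi(e)\ge2^{-i}$ and return to its stations in time $O(2^i)$. We call this *sweep $i$*.

Let $j=i+8$. Subdivide the edges so that each piece, apart from its ends, lies in one level-$j$ cell. Consider a level-$j$ cell $C$ containing a piece with $\pi(e)\ge2^{-i}$. By (1), $\mu_\pi(C^+)\ge32$. By (4), the number of stations in $C^+$ is at least $\mu_\pi(C^+)-9\ge\mu_\pi(C^+)/2$.

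Take the pieces in $C$. Merge $g$ and all their ends on the boundary of $C$ into one node. Since $s$ is not interior to $C$, the flow of $\pi$ becomes a circulation. Every directed cycle in its support passes through the merged node, because the original flow is acyclic.

Multiply this circulation by $2^i$ and round it. The result uses every piece with $\pi(e)\ge2^{-i}$. Add to its support the boundary of $C$ and, if $g\in C$, a segment from $g$ to that boundary. This gives a connected network of length at most

$$2^i\mu_\pi(C)+5\cdot2^j=O\bigl(2^i\mu_\pi(C^+)\bigr).$$

Double the network to obtain a closed walk, and divide the walk equally among the UAVs stationed in $C^+$. Each share takes time $O(2^i)$, including transit. Each UAV receives shares from at most nine cells. This completes the sweep.

*Rounds.* A round begins with an update, and the UAVs move to their stations. The distribution $\pi$ stays fixed during the round. Run sweeps $0,1,\dots,I$, ending the round as soon as some sweep $i$ discovers at least $2^i/(4J)$ blockages. In that case the sweeps took total time $O(2^i)$, which is $O(J)$ per discovery.

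Suppose no sweep ends the round. An edge first discovered to be blocked in sweep $i$ has $\pi(e)\le2^{1-i}$. The paths that are no longer live therefore have total probability at most

$$\sum_{i=0}^I2^{1-i}\,\frac{2^i}{4J}\le\frac12.$$

Let $\pi'$ be $\pi$ conditioned on being live, and put $q=2^{I-1}=n/1024$. Every undiscovered blocked edge has $\pi(e)<2^{-I}$, so $q\pi'(e)<1$.

Round the flow $q\pi'$ and decompose it into $q$ live paths. No two of them share a blocked edge. Each has length at least $a$, and their average length is at most $a+\delta/2$. So at least $q/2$ of them have length at most $a+\delta$.

Inspect these paths in parallel, with one UAV per path, in time $O(n)$. If one is open, the probe succeeds. Otherwise at least $q/2$ blockages are discovered, and the round ends.

Apart from relocation, every round except the last takes time $O(J)$ per discovery, and the last takes time $O(n)$. Relocation takes $O(nJ^6)$ in total, by Lemma 3. The duration is $O(J\kappa+nJ^6)$, and converting units proves the lemma. ∎

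## VIII. Fleet Partition Algorithm

The UGV waits at $s$ while the fleet runs a sequence of probes.

**Algorithm 1: Fleet Partition**

1. Set $a$ to the length of a shortest live path, and run the probe $(a,a)$. Repeat until a probe succeeds.
2. Let $P$ be the open path found, and let $b$ be its length.
3. While $b-a>a/\alpha$, run the probe $(a,\delta)$ with $\delta=(b-a)/2$.
   - On success, replace $P$ and $b$ by the new path and its length.
   - On failure, replace $a$ by $a+\delta/8$.
4. Drive the UGV along $P$.

### A. Competitive Ratio

**Theorem 9.** *In the model of Section III, for all $k\ge0$, $m\ge1$ and $\alpha\ge1$, Algorithm 1 with randomized probes has*

$$\rho\le1+O\!\left(\frac{k}{\alpha m}+\frac{\log^6(2m)\log(2\alpha)}{\alpha}\right).$$

*With deterministic probes it has*

$$\rho\le1+O\!\left(\frac{k\log(2m)}{\alpha m}+\frac{\log^6(2m)\log(2\alpha)}{\alpha}\right).$$

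*If $k\ge m\log^6(2m)\log(2\alpha)$, the optimal randomized competitive ratio is $1+\Theta(k/(\alpha m))$.*

*Proof.* Every live path always has length at least $a$. In particular, $a\le L^*$.

In line 1, each failure increases $a$ by a factor of at least $9/8$. The values of $a$ used there sum to at most $9L^*$.

Line 3 starts with $b-a\le a$, so its probes satisfy $\delta\le a$. Each of them multiplies $b-a$ by at most $15/16$. There are therefore $O(\log(2\alpha))$ such probes. Over the whole algorithm, the values of $a$ sum to $O(L^*\log(2\alpha))$.

Each blockage is discovered in at most one probe. Apply Lemma 7 to each probe, conditional on the earlier ones. The expected waiting time of the UGV is

$$O\!\left(\frac{L^*}{v_A}\left(\frac km+\log^6(2m)\log(2\alpha)\right)\right).$$

The UGV then drives a distance $b\le(1+1/\alpha)L^*$. Dividing the total time by $L^*/v_G$ gives the first bound. Lemma 8 gives the second in the same way. The last statement follows from the first bound and Theorem 1. ∎

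### B. Complexity Analysis

We treat lengths and intersections with grid lines as exact primitives.

- **Number of updates.** Each failure in line 1 discovers a blockage, so there are $O(k+\log(2\alpha))$ probes. Every update except the first of a probe follows a new discovery. The number of updates has the same bound.
- **Cost of an update.** The feasible polytope has at most $2|E|$ variables, and $\Phi$ has $O(m^2)$ terms. By (2), the second derivative of $\Phi$ along a segment between feasible flows is $O(Jn^3)$. The Frank–Wolfe method then has error $O(Jn^3/t)$ after solving $t$ linear programs [19]. Polynomially many suffice for accuracy $\eta$.
- **Inspection plans.** The distribution $\pi$ needs at most $|E|$ paths. Sorties and sweeps require only Euler tours and minimum-cost flows. A randomized probe has $O(m+k)$ steps in expectation.

Planning thus reduces to polynomially many linear programs and an expected polynomial amount of other work, measured in the size of the map, $m$ and $\log(2\alpha)$.

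### C. Limitations and Discussion

We have not optimized the constants or the exponent 6. The constant $K$ is very large, and for fleets of practical size the algorithm as written falls back to one UAV. Theorem 9 describes how the best guarantee scales with the fleet.

Our UAVs may enter or leave an edge at any point and report immediately. The disjoint-path analysis of [1] also divides a path at an arbitrary point. Its general-graph algorithm, however, inspects whole edges and communicates at vertices. We do not prove Theorem 9 under that restriction. We also assume unlimited endurance and unobstructed flight.

## IX. Conclusion and Future Work

For UAVs that fly freely in the plane, inspect parts of edges and communicate instantly, randomization reduces the worst-case delay caused by blockages in proportion to the size of the fleet, up to a polylogarithmic additive term. This holds on every road network, with transit and deadheading included. A deterministic strategy comes within a further logarithmic factor, while deterministic partitioning of successive shortest paths gains at most a factor of order $\sqrt m$.

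It remains open whether the additive term can be made independent of $m$, and whether deterministic strategies need the extra logarithm. It would also be useful to extend the placement argument to flight around obstacles, where the quadtree no longer reflects travel times.
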